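\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}

\title{A Short Proof for Quantized and Continuous Strong Lottery Tickets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to the Strong Lottery Ticket Hypothesis (SLTH), a large enough random neural network can imitate any small one by pruning alone. Kumar and Natale recently gave a version for weights drawn from a finite grid, with logarithmic overparameterization and exponentially small failure probability. Their argument rests on a two-phase analysis of the Random Subset Sum Problem (RSSP). We give a short, self-contained proof of their theorem. Cut an interval into cells, and call a cell occupied once it contains a subset sum. Each new sample shrinks the expected ratio of empty to occupied cells by a constant factor, so one application of Markov's inequality gives the exponential bound. The samples need not be uniform, which lets us treat products of quantized weights without rejection sampling. The same estimate covers continuous weights and exact representation.
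\end{abstract}

\section{Introduction}
\label{sec:intro}
Pruning and quantization are two standard ways to make neural networks cheaper. The Strong Lottery Ticket Hypothesis (SLTH) concerns the power of the first: a random network that is somewhat larger than a target network should already contain a subnetwork that approximates the target. \citet{pensia} proved this with a logarithmic increase in width. They wrote each target weight as an approximate subset sum of random numbers and applied the theorem of \citet{lueker} on the Random Subset Sum Problem (RSSP).

That theorem needs continuous samples. For weights on a grid of spacing $\delta$, \citet[Theorem~3]{kn26} gave a counterpart that accounts for both the precision and the permitted error. To obtain it they discretized the proof of Lueker's theorem by \citet{dacunha}, which is the simplest complete proof that we know of. It follows the set of approximable targets through two phases, before and after half of the targets are covered. It uses two stopping times, a reverse Markov inequality, domination by geometric variables, and Hoeffding's inequality. A rejection sampling step is then added, because the numbers summed inside a network are products of weights and are not uniform.

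\begin{table}[h!]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Paper} & \textbf{Quantity followed} & \textbf{Route to the tail bound}\\
\midrule
\citet{lueker} & transform of covered fraction & Azuma--Hoeffding, case analysis\\
\citet{dacunha} & covered fraction & two phases, domination, Hoeffding\\
\citet{kn26} & number of covered integers & two phases, domination, Hoeffding\\
This paper & empty cells per occupied cell & Markov's inequality\\
\bottomrule
\end{tabular}
\caption{Proofs of the subset sum estimate behind the SLTH. The related argument of \citet{chen} is discussed in Section~\ref{sec:rel}.}
\label{tab:comp}
\end{table}

\paragraph{Our contributions.}
We prove the theorem of Kumar and Natale, over its whole range of parameters, without any of these steps and without quoting any result on subset sums or pruning.

\begin{theorem*}[Informal version of Theorem~\ref{thm:main}]
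Consider target networks with $\ell$ layers and $N_T$ weights, and let $\delta\le\epsilon/(2N_T)$. A random network with weights of precision $\delta$, depth $2\ell$, and width larger by a factor $\mathcal O(\log(N_T/\epsilon))$ contains, with high probability, an $\epsilon$-approximation of every target.
\end{theorem*}

Table~\ref{tab:comp} compares the proofs. Two observations make ours short.
\begin{enumerate}
\item The ratio of empty to occupied cells contracts in expectation at a fixed rate from the first sample to the last. Hence there are no phases to separate.
\item The contraction only requires that a sample can land in each short interval with probability comparable to its length. For a sum of two products of quantized weights, this follows by counting grid points.
\end{enumerate}
The pruning pattern and the propagation of errors are those of \citet{pensia}, and we include their proofs.

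\paragraph{Paper organization.}
Section~\ref{sec:rel} describes earlier work and what we take from it. Section~\ref{sec:rss} contains the subset sum estimate, and Section~\ref{sec:slth} deduces the main theorem. The complete proof consists of Theorem~\ref{thm:cover}, Lemmas~\ref{lem:products} and~\ref{lem:weight}, and the three steps that follow them. Section~\ref{sec:special} treats the continuous and exact cases, and Section~\ref{sec:conc} concludes.

\section{Related Work}
\label{sec:rel}
Lottery tickets were introduced by \citet{frankle} as sparse subnetworks that train well. Experiments by \citet{zhou} and \citet{ramanujan} then found subnetworks that need no training. \citet{malach} proved that such subnetworks exist under polynomial overparameterization, and \citet{orseau} and \citet{pensia} made the dependence on the accuracy logarithmic.

For finite precision, \citet{diffenderfer} and \citet{sreenivasan} studied random binary networks. \citet{kn25} treated general grids through the results of \citet{borgs} on number partitioning, with an inverse-polynomial failure probability. The exponential bound that we reprove is from \citet{kn26}.

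\paragraph{Random subset sums.}
The proofs in Table~\ref{tab:comp} share a starting point, due to \citet{lueker}: when a fraction $v$ of the targets is covered, a new sample covers a further fraction of order $v(1-v)$ on average. The idea of following a nonlinear function of $v$ is also his, and he controls it by martingale concentration. \citet{dacunha} avoid martingales by using the phase analysis of \citet{doerr} for rumor spreading. Like them, we ignore sums outside the target window, so that the coverage we count at most doubles in a step.

Closest to our setup is the work of \citet[Section~5.3]{chen} on continuous uniform samples. They keep one subset sum in each of $m$ buckets and show that, when $k$ buckets are filled, the expected gain is of order $k(m-k)/m$. We use the same bookkeeping and the same kind of gain estimate. They go on to replace $k$ by its mean in this expression, compare with the logistic differential equation, and treat the two halves of the process separately. The replacement needs a further argument, since $k(m-k)$ is concave and Jensen's inequality points the other way. Along a solution of the logistic equation, $(m-k)/k$ decays exponentially. Our observation is that its expectation does so for the random process itself, and that this alone finishes the proof.

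The ratio $(m-k)/k$ is also the $\chi^2$-divergence of the uniform law on the occupied cells from the uniform law on all cells. In this respect our argument resembles the second-moment calculation of \citet{erdos} for subset sums in a finite abelian group.

\section{Discrete Random Subset Sum}
\label{sec:rss}
A \emph{subset sum} of $X_1,\dots,X_t$ is a number $\sum_{i\in S}X_i$ with $S\subseteq[t]=\{1,\dots,t\}$. The empty sum is $0$. A \emph{half-open} interval has the form $[u,v)$ or $(u,v]$, and $|J|$ denotes the length of $J$. Logarithms are natural.

The hypothesis of the next theorem involves only one scale, so it can hold for discrete as well as continuous samples.

\begin{theorem}
\label{thm:cover}
Let $L>0$, let $\alpha\in(0,1]$, and let $m$ be a positive integer. Let $X_1,\dots,X_t$ be independent real random variables such that
\begin{equation}
\label{eq:spread}
\PP(X_i\in J)\ge\frac{\alpha}{m}\qquad\text{for every half-open interval $J\subseteq(-L,L)$ of length $L/m$.}
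\end{equation}
Then, with probability at least $1-2(m-1)^2e^{-\alpha t/3}$, every $z\in[-L,L]$ is at distance at most $L/m$ from a subset sum, and at distance less than $L/m$ if $|z|<L$.
\end{theorem}

\begin{proof}
Cut $[0,L)$ into the $m$ \emph{cells} $[jL/m,(j+1)L/m)$. A cell is \emph{occupied} at time $i$ if it contains a subset sum of $X_1,\dots,X_i$, and \emph{empty} otherwise. Let $k_i$ be the number of occupied cells, so that $k_i\ge k_0=1$, and put
\[
\Phi_i=\frac{m-k_i}{k_i}=\frac{m}{k_i}-1 .
\]

Condition on $X_1,\dots,X_i$ and write $k=k_i$. Let $A$ consist of the smallest subset sum in each occupied cell. Let $Y\le k$ be the number of $s\in A$ for which $s+X_{i+1}$ lies in a cell that is empty at time $i$. For each of the $k$ points $s\in A$ and each of the $m-k$ empty cells $Q$, the interval $Q-s$ lies in $(-L,L)$. Hence \eqref{eq:spread} gives
\begin{equation}
\label{eq:gain}
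\EE(Y\mid X_1,\dots,X_i)\ge\frac{\alpha k(m-k)}{m}.
\end{equation}
A translate of a cell meets at most two cells, so it contains at most two points of $A$. Thus each cell receives at most two of the points $s+X_{i+1}$, and $k_{i+1}\ge k+Y/2$. Using $Y\le k$, we get
\begin{equation}
\label{eq:drop}
\Phi_i-\Phi_{i+1}\ge\frac mk-\frac{m}{k+Y/2}=\frac{mY}{k(2k+Y)}\ge\frac{mY}{3k^2}.
\end{equation}
Together, \eqref{eq:gain} and \eqref{eq:drop} say that
\[
\EE(\Phi_{i+1}\mid X_1,\dots,X_i)\le\Bigl(1-\frac\alpha3\Bigr)\Phi_i .
\]
Therefore $\EE\Phi_t\le(m-1)e^{-\alpha t/3}$. If some cell is empty at time $t$, then $(m-1)\Phi_t\ge1$. By Markov's inequality this has probability at most $(m-1)^2e^{-\alpha t/3}$.

If no cell is empty, every $z\in[0,L)$ shares a cell with a subset sum, and $z=L$ is within $L/m$ of a subset sum in the last cell. The variables $-X_i$ also satisfy \eqref{eq:spread}, which takes care of $z\in[-L,0]$ and doubles the failure probability.
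\end{proof}

Theorem~\ref{thm:cover} is all that Section~\ref{sec:slth} needs. It also contains the discrete RSSP bound of \citet[Theorem~2]{kn26}.

\begin{corollary}
\label{cor:discrete}
Let $X_1,\dots,X_t$ be independent and uniform on $\{-M,\dots,M\}$, let $\Delta\in\{0,\dots,M\}$, and put $R=\frac{M+1}{\Delta+1}$. With probability at least $1-2R^2e^{-t/12}$, every $z\in\{-M,\dots,M\}$ is within $\Delta$ of a subset sum.
\end{corollary}

\begin{proof}
Take $L=M+1$ and $m=\lceil R\rceil$, so that $1\le L/m\le\Delta+1$ and $m-1<R$. A half-open interval in $(-L,L)$ of length $L/m$ contains at least $\lfloor L/m\rfloor\ge L/(2m)$ of the $2L-1$ possible values of $X_i$. So \eqref{eq:spread} holds with $\alpha=1/4$. Finally, integers at distance less than $\Delta+1$ are at distance at most $\Delta$.
\end{proof}

For positive $t\ge24\log R$, the failure probability $2\exp(-(t-24\log R)/12)$ is at most $2\exp(-(t-24\log R)^2/(12t))$, which is the form of their bound.

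\section{Quantization and SLTH}
\label{sec:slth}
Let $S_\delta=\{-1,-1+\delta,\dots,1\}$, where $1/\delta$ is a power of two. We write $\|\cdot\|$ for the Euclidean norm and $\sigma(x)=\max(0,x)$ for the ReLU, which acts on vectors coordinatewise.

\begin{definition}
Fix positive integers $d_0,\dots,d_\ell$ and put $N_T=\sum_{i=1}^\ell d_{i-1}d_i$. The class $\mathcal F_{d_0,\dots,d_\ell}$ of \emph{targets} consists of the networks
\[
f(\bx)=\bW_\ell\,\sigma(\bW_{\ell-1}\cdots\sigma(\bW_1\bx))
\]
in which each $\bW_i\in\RR^{d_i\times d_{i-1}}$ has operator norm at most $1$. A \emph{random $\delta$-quantized network} with widths $D_1,\dots,D_\ell$ is a network
\[
g(\bx)=\bM_{2\ell}\,\sigma(\bM_{2\ell-1}\cdots\sigma(\bM_1\bx)),
\]
where $\bM_{2i-1}$ is $D_i\times d_{i-1}$, $\bM_{2i}$ is $d_i\times D_i$, and all entries are independent and uniform on $S_\delta$. A \emph{pruning} of $g$ is obtained by setting some of these entries to zero.
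\end{definition}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1)$, let $\Delta$ be a positive integer, and suppose that
\[
\delta=\frac{\epsilon}{2\Delta N_T}\qquad\text{and}\qquad n>\log\frac{\frac1\delta+1}{\Delta+1}.
\]
Let $g$ be a random $\delta$-quantized network with widths $D_i\ge Cd_{i-1}n$. Then, with probability at least $1-2e^{-n}$, for every $f\in\mathcal F_{d_0,\dots,d_\ell}$ there is a pruning $\hat g$ of $g$ such that
\[
\sup_{\|\bx\|\le1}\|f(\bx)-\hat g(\bx)\|\le\epsilon .
\]
\end{theorem}

\begin{remark}
Theorem~3 of \citet{kn26} has the same hypotheses, including the standing bound on the operator norms. It restricts the target weights to $S_\delta$ and asserts probability $1-4d^2\ell e^{-C'n}$, where $d=\max\{d_1,\dots,d_\ell\}$. It therefore follows from Theorem~\ref{thm:main} with $C'=1$.
\end{remark}

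On a positive input, a hidden neuron with incoming weight $a$ and outgoing weight $b$ multiplies by $b\,\sigma(a)$. One such product is rarely close to $\pm1$, so we add them in pairs.

\begin{lemma}[Sums of two products]
\label{lem:products}
Let $\delta\le1/4$, let $a,b$ be independent and uniform on $S_\delta$, let $Z=b\,\sigma(a)$, and let $Z'$ be an independent copy of $Z$. Every half-open interval $J\subseteq[-1,1]$ with $\delta\le|J|\le1/2$ satisfies
\[
\PP(Z+Z'\in J)\ge\frac{|J|}{6400}.
\]
\end{lemma}

\begin{proof}
The grid has $2/\delta+1\le5/(2\delta)$ points, and $1/(4\delta)+1$ of them lie in $[3/4,1]$. Hence $\PP(a\ge3/4)\ge1/8$. Let $I\subseteq[-3/4,3/4]$ be half-open with $|I|\ge\delta$. For each $a\in[3/4,1]$, the interval $I/a$ lies in $[-1,1]$ and is at least as long as $I$. It therefore contains at least $\lfloor|I|/\delta\rfloor\ge|I|/(2\delta)$ grid points, and so
\begin{equation}
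\label{eq:one}
\PP(Z\in I)\ge\frac18\cdot\frac{|I|}{5}=\frac{|I|}{40}.
\end{equation}
The law of $Z+Z'$ is symmetric, so we may assume that the midpoint of $J$ is nonnegative. Then $J\subseteq[-1/4,1]$. By \eqref{eq:one}, $Z'\in[1/4,1/2)$ with probability at least $1/160$. For each such value of $Z'$ we have $J-Z'\subseteq[-3/4,3/4]$, and \eqref{eq:one} shows that $Z\in J-Z'$ with conditional probability at least $|J|/40$.
\end{proof}

\begin{remark}
At the corresponding point, \citet[Lemma~1 and Appendix~F]{kn26} use rejection sampling to extract samples that are uniform on the support of $Z$. This support is not a grid: it contains $0$, $\delta^2$ and $1$, but omits $p\delta^2$ for every prime $p>1/\delta$. Their RSSP bound thus does not apply to those samples as stated. Lemma~\ref{lem:products} avoids the difficulty by estimating the probabilities of intervals instead of points.
\end{remark}

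\begin{lemma}[Approximating a weight]
\label{lem:weight}
Let $m$ be an integer with $3\le m\le1/\delta$, and let $a_h,b_h$ $(h\in[2t])$ be independent and uniform on $S_\delta$. With probability at least $1-4(m-1)^2e^{-t/19200}$, for every $w\in[-1,1]$ there is a set $T\subseteq[2t]$ such that
\[
\Bigl|\sum_{h\in T}b_h\,\sigma(a_hx)-wx\Bigr|\le\frac{|x|}{m}\qquad\text{for all }x\in\RR.
\]
\end{lemma}

\begin{proof}
Since $1/\delta\ge3$ is a power of two, $\delta\le1/4$. By Lemma~\ref{lem:products}, the independent variables
\[
X_i=b_{2i-1}\sigma(a_{2i-1})+b_{2i}\sigma(a_{2i}),\qquad i\in[t],
\]
satisfy \eqref{eq:spread} with $L=1$ and $\alpha=1/6400$. Each subset sum of the $X_i$ is a sum of products $a_hb_h$ over distinct indices with $a_h>0$. The pairs $(-a_h,-b_h)$ have the same law and the same products, so we may apply Theorem~\ref{thm:cover} to them as well. With the stated probability both applications succeed. Then every $w\in[-1,1]$ has sets $T_+\subseteq\{h:a_h>0\}$ and $T_-\subseteq\{h:a_h<0\}$ for which both numbers
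\[
w_\pm=\sum_{h\in T_\pm}a_hb_h
\]
are within $1/m$ of $w$. For $T=T_+\cup T_-$, the sum $\sum_{h\in T}b_h\sigma(a_hx)$ equals $w_+x$ when $x\ge0$ and $w_-x$ when $x\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: Parameters.} Put
\[
C=3\cdot10^5,\qquad r=\frac{2N_T}{\epsilon}>2,\qquad m=\lceil r\rceil,\qquad t=\lfloor Cn/2\rfloor .
\]
Since $1/\delta=\Delta r$ is an integer and is at least $r$, we have $3\le m\le1/\delta$. Moreover,
\[
e^n>\frac{\Delta r+1}{\Delta+1}\ge\frac{r+1}{2}\ge\sqrt r .
\]
In particular $n>1/3$, and so $t\ge150000n-1\ge7\cdot19200\,n$.

\medskip\noindent
\textbf{Step 2: Pruning.} For each $i\in[\ell]$, fix disjoint sets $H_{i,1},\dots,H_{i,d_{i-1}}\subseteq[D_i]$ of $2t$ hidden neurons each. In $\bM_{2i-1}$ keep only the entries $(h,j)$ with $h\in H_{i,j}$, so that the neurons of $H_{i,j}$ see only input coordinate $j$. For each of the $N_T$ triples $(i,j,q)$ with $j\in[d_{i-1}]$ and $q\in[d_i]$, apply Lemma~\ref{lem:weight} to
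\[
a_h=(\bM_{2i-1})_{hj},\qquad b_h=(\bM_{2i})_{qh},\qquad h\in H_{i,j}.
\]
By a union bound, the probability that some application fails is at most
\[
4N_T(m-1)^2e^{-t/19200}\le2r^3e^{-7n}\le2e^{-n}.
\]
Suppose that none fails, and let $f$ be any target. Its weights lie in $[-1,1]$. In row $q$ of $\bM_{2i}$ keep, within each $H_{i,j}$, the set $T$ that Lemma~\ref{lem:weight} gives for $w=(\bW_i)_{qj}$, and delete everything else. The pruned layers $2i-1$ and $2i$, with the ReLU between them, now compute a map $G_i$ such that, for all $\bx\in\RR^{d_{i-1}}$,
\begin{equation}
\label{eq:layer}
\|G_i(\bx)-\bW_i\bx\|\le\sum_{q=1}^{d_i}\sum_{j=1}^{d_{i-1}}\frac{|x_j|}{m}\le\theta_i\|\bx\|,
\qquad\text{where }\theta_i=\frac{d_{i-1}d_i}{m}.
\end{equation}

\medskip\noindent
\textbf{Step 3: Propagating the error.} Let $\|\bx\|\le1$ and $\bx_0=\hat\bx_0=\bx$. Define $\bx_i=\sigma(\bW_i\bx_{i-1})$ and $\hat\bx_i=\sigma(G_i(\hat\bx_{i-1}))$, omitting the outer $\sigma$ when $i=\ell$. Then $\bx_\ell=f(\bx)$, $\hat\bx_\ell=\hat g(\bx)$, and $\|\bx_i\|\le1$ for all $i$. Put $E_i=\|\hat\bx_i-\bx_i\|$. Both $\sigma$ and $\bW_i$ are $1$-Lipschitz, so \eqref{eq:layer} gives
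\[
E_i\le\theta_i\|\hat\bx_{i-1}\|+E_{i-1}\le\theta_i(1+E_{i-1})+E_{i-1}.
\]
That is, $1+E_i\le(1+\theta_i)(1+E_{i-1})$. As $E_0=0$ and $\epsilon<1$,
\[
1+E_\ell\le\prod_{i=1}^\ell(1+\theta_i)\le e^{N_T/m}\le e^{\epsilon/2}\le1+\epsilon.\qedhere
\]
\end{proof}

\subsection{Continuous and Exact Results as Special Cases}
\label{sec:special}
\citet{kn26} relate their theorem to earlier work by letting $\delta\to0$, or by setting $\Delta=0$, in the lower bound on $n$. Both regimes can be derived from Theorem~\ref{thm:cover}. Nothing above depends on this subsection.

\paragraph{Continuous weights.}
For samples uniform on $[-1,1]$, take $L=1$, $\alpha=1/2$ and $m=\lceil1/\epsilon\rceil$ in Theorem~\ref{thm:cover}. Every point of $[-1,1]$ is then within $\epsilon$ of a subset sum, except with probability at most $2\epsilon^{-2}e^{-t/6}$. This is Lueker's theorem. For network weights uniform on $[-1,1]$, inequality \eqref{eq:one} holds with no lower bound on $|I|$, because $\PP(a\ge3/4)=1/8$ and $\PP(b\in I/a)\ge|I|/2$ for each $a\in[3/4,1]$. The rest of the proof is unchanged and works for every $n\ge\frac12\log(2N_T/\epsilon)$. This gives the logarithmic overparameterization of \citet{pensia}.

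\paragraph{Exact representation.}
If products are added in fours instead of pairs, quantized targets can be matched with no error and no rounding of activations.

\begin{proposition}
\label{prop:exact}
There is an absolute constant $c>0$ with the following property. Let $\delta\le1/4$, let $t$ be a positive integer, and let $g$ be a random $\delta$-quantized network with widths $D_i\ge4td_{i-1}$. With probability at least $1-4N_T\delta^{-4}e^{-ct}$, every target with weights in $S_\delta$ is computed exactly by a pruning of $g$.
\end{proposition}

\begin{proof}
Put $M=1/\delta$ and let $Z_1,\dots,Z_4$ be independent copies of $Z$. We claim that their sum takes each value $y\in\delta^2\mathbb Z\cap[-1,1]$ with probability at least $\alpha\delta^2$, for an absolute constant $\alpha>0$.

Apply Lemma~\ref{lem:products} to an interval of length $1/4$ containing $y$. With probability at least $1/25600$, we have $y-Z_3-Z_4=N\delta^2$ for an integer $N$ with $|N|\le M^2/4$. Fix such an $N$. Among the pairs $(A,A')\in[M]^2$, at most $M^2\sum_{j\ge2}j^{-2}<2M^2/3$ are not coprime, and $M^2/4$ have both entries at most $M/2$. So at least $M^2/12$ pairs are coprime and have an entry, say $A'$, larger than $M/2$. For each of them choose an integer $B$ with $AB\equiv N\pmod{A'}$ and $|B|\le A'/2$. The integer $B'=(N-AB)/A'$ satisfies $|B'|\le M/2+A/2\le M$ and $AB+A'B'=N$. Hence
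\[
\PP(Z_1+Z_2=N\delta^2)\ge\frac{M^2}{12(2M+1)^4}\ge\frac{\delta^2}{972},
\]
which proves the claim.

The integer variable $(Z_1+\dots+Z_4)/\delta^2$ therefore satisfies \eqref{eq:spread} with $L=m=M^2+1$. Apply Theorem~\ref{thm:cover} to $t$ independent copies of it. Except with probability $2M^4e^{-\alpha t/3}$, every integer in $[-M^2,M^2]$ is at distance less than $1$ from a subset sum, and so equals one. The proof of Lemma~\ref{lem:weight}, with $4t$ neurons taken in groups of four, now gives error zero for every $w\in S_\delta$, except with probability $4M^4e^{-\alpha t/3}$. The pruning and union bound of Step~2, with sets $H_{i,j}$ of size $4t$, then give $G_i(\bx)=\bW_i\bx$ for all $i$ and $\bx$. Take $c=\alpha/3$.
\end{proof}

\section{Conclusion}
\label{sec:conc}
The quantized SLTH follows from one contraction inequality for the ratio of empty to occupied cells. That inequality constrains the samples only at the scale of a cell, so it serves equally for uniform integers, continuous weights and products of quantized weights. We chose the constants to keep the proofs short. They are moderate for the RSSP itself. The large value of $C$ in Theorem~\ref{thm:main} comes mostly from the crude count in Lemma~\ref{lem:products}, and we do not know its best possible value.

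\end{document}
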